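# PANORAMIA's Privacy Test without Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the tail bound behind PANORAMIA, the privacy measurement of Kazmi et al. (2024) that uses generated data as non-members. The proof consists of one chain of inequalities and one telescoping sum. It computes no posterior, cites no lemma, and covers the baseline and the membership attack together. We also determine which neighbouring relation the bound requires, and apply the same argument to its relaxed versions.

## 1 Introduction

Differential Privacy (DP) (Dwork et al., 2006) limits how well a membership inference attack (MIA) can perform, so an attack that performs too well refutes a privacy claim. Steinke et al. (2023) made this into a test that needs a single training run. PANORAMIA (Kazmi et al., 2024) works on an already trained model, by asking the attack to separate known members from generated points.

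Its main theorem (their Proposition 2) concerns a $c$-close generator and an $\epsilon$-DP training algorithm. It says that, given the attack's guesses, the weighted number of true positives has a tail no heavier than if each guess were correct independently with probability $e^{c+\epsilon}/(1+e^{c+\epsilon})$. The original proof bounds the posterior of each membership bit through two uses of Bayes' rule, averages out the audit points, and then runs an induction with a stochastic dominance lemma. The baseline gets a second proof of the same kind. This raises a question: *can the bound be read directly from the definitions of privacy and closeness?*

**Our contributions.** We show that it can, by exchanging the membership bits in the attack's score for independent coins (§3). Theorem 1 (§4) has the original constants, arbitrary non-negative weights, and the original conditioning on the guesses. It holds on any data space and lets every guess depend on the whole audit set. The baseline test, the joint test and the confidence bounds follow from it.

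One hypothesis needs care. Kazmi et al. define DP by adding or removing a record, but their game replaces one. Our proof needs only the privacy inequality that theirs uses (Remark 1). Under a literal add/remove reading their statement is false, and the best possible exponent is $c+2\epsilon$ (Appendix A).

## 2 Background and Related Work

We write $M$ for the training algorithm, viewed as a randomized function of the $m$ audited records. All other training data is held fixed.

**Definition 1 (Differential Privacy).** $M$ is $\epsilon$-DP if $\mathbb P[M(z)\in O]\le e^\epsilon\,\mathbb P[M(z')\in O]$ for all measurable $O$ and all $z,z'\in\mathcal X^m$ that differ in one entry.

**Audits through posteriors.** The closest earlier proofs are those of Kazmi et al. (2024, Appendix B) and of the one-run bound they adapt (Steinke et al., 2023, Proposition 5.1 and Lemma 4.9). Cebere et al. (2026) explain the sum $c+\epsilon$ as the composition of a distribution-shift mechanism with $M$, and then invoke the one-run bound. Tang et al. (2026) apply both frameworks to foundation models.

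**Ideas that we reuse.** Exchanging summands one at a time is the method of Lindeberg (1922), in the form used for dependent variables by Chatterjee (2006). Unrolling the induction of Steinke et al. gives the same intermediate sums, taken under the posterior. Mahloujifar et al. (2024) apply the privacy inequality directly to events involving the other guesses, which leads them to a recursion for unweighted counts. Our Phase 1 is a one-sided instance of the composition just mentioned. What we add is a choice of event that joins these ideas and makes the posterior analysis unnecessary.

## 3 The Coin-Swap Argument

The auditor's score is $\sum_i T_iS_i$, where $T_i$ is a guess and $S_i$ a membership bit. We leave the game untouched and change only how it is scored.

**Phase 1:** We show that an event determined by the auditor's output and the earlier bits has at most a fraction $p=e^{c+\epsilon}/(1+e^{c+\epsilon})$ of its probability on $S_i=1$.

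**Phase 2:** We exchange $S_i$ in the score for a fresh coin of bias $p$. This matters only on the event that term $i$ decides whether the score reaches the threshold. By Phase 1, the fresh coin does at least as well as $S_i$ on that event.

## 4 Bounding the Auditor's Score

The next two definitions are those of Kazmi et al. Let $\mathcal D$ be the data distribution and $\mathcal G$ the generator's distribution, both on $\mathcal X$.

**Definition 2 (Privacy game).** Draw $x^{\rm in}\sim\mathcal D^m$, $x^{\rm gen}\sim\mathcal G^m$ and $S\sim\mathrm{Bernoulli}(\frac12)^m$ independently, and train $f=M(x^{\rm in})$. The auditor receives $f$ and $X$, where $X_i=x_i^{\rm in}$ if $S_i=1$ and $X_i=x_i^{\rm gen}$ otherwise.

**Definition 3 ($c$-closeness).** $\mathcal G$ is $c$-close to $\mathcal D$ if $\mathcal D(A)\le e^c\,\mathcal G(A)$ for all measurable $A$.

This is the integrated form of the original pointwise condition on masses or densities.

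### 4.1 The Tail Bound

For $\kappa\ge0$, $v\in\mathbb R$ and $t\in\mathbb R_+^m$, write
$$\beta_\kappa(v,t)=\mathbb P[t\cdot S'\ge v],\qquad S'\sim\mathrm{Bernoulli}\Big(\frac{e^\kappa}{1+e^\kappa}\Big)^m .$$

**Theorem 1.** *Suppose that $\mathcal G$ is $c$-close and $M$ is $\epsilon$-DP. Let $V$ be any randomized function of $(X,f)$, and let the guesses $T\in\mathbb R_+^m$ be a function of $V$. Then for every $v\in\mathbb R$, almost surely,*
$$\mathbb P[\,T\cdot S\ge v\mid V\,]\le\beta_{c+\epsilon}(v,T).$$

The case $V=T$ is Proposition 2 of Kazmi et al. For discrete guesses the bound holds at every $t$ of positive probability. Otherwise, conditioning on $T=t$ is only defined for almost every $t$.

*Proof.* Put $\lambda=e^{c+\epsilon}$ and $p=\lambda/(1+\lambda)$. Draw $S'\sim\mathrm{Bernoulli}(p)^m$ independently of everything else.

**Phase 1.** Fix $i$ and an event $E$ determined by $(V,S_{<i},S')$. Let $q_b(x)$ be the probability of $E$ when the game is run with $S_i=b$ and $X_i=x$. The runs with $b=1$ and $b=0$ produce $(V,S_{<i},S')$ in the same way, except that the $i$-th input of $M$ is $x$ in the first and an independent draw from $\mathcal D$ in the second. Once all randomness outside $M$ is fixed, $E$ is an event about $f$. So DP gives
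$$q_1(x)\le e^\epsilon q_0(x). \tag{1}$$
Together with closeness, this yields
$$\mathbb P[E,S_i=1]=\tfrac12\int q_1\,d\mathcal D\ \le\ \tfrac{\lambda}2\int q_0\,d\mathcal G=\lambda\,\mathbb P[E,S_i=0], \tag{2}$$
or equivalently $\mathbb P[E,S_i=1]\le p\,\mathbb P[E]$.

**Phase 2.** Fix a measurable set $O$ of values of $V$, and let
$$W_i=\sum_{j\le i}T_jS_j+\sum_{j>i}T_jS'_j .$$
Write $W_i=R+T_iS_i$ and $W_{i-1}=R+T_iS_i'$, and take
$$E=\{V\in O,\ R<v\le R+T_i\}.$$
The events $\{V\in O,W_i\ge v\}$ and $\{V\in O,W_{i-1}\ge v\}$ agree outside $E$. On $E$ they reduce to $S_i=1$ and $S'_i=1$ respectively. Since $E$ is determined by $(V,S_{<i},S'_{>i})$, it is independent of $S_i'$ and Phase 1 applies to it. Hence
$$\mathbb P[V\in O,W_i\ge v]-\mathbb P[V\in O,W_{i-1}\ge v]=\mathbb P[E,S_i=1]-p\,\mathbb P[E]\le0. \tag{3}$$
Summing over $i$ gives
$$\mathbb P[V\in O,\ T\cdot S\ge v]\le\mathbb P[V\in O,\ T\cdot S'\ge v]=\mathbb E\big[\mathbf 1\{V\in O\}\,\beta_{c+\epsilon}(v,T)\big].$$
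As $O$ is arbitrary, this is the claim. ∎

**Remark 1:** Privacy enters only through (1). Kazmi et al. use it through the inequality
$$\mathbb P[T=t\mid S_i=1,S_{<i},X_{\le i}]\le e^\epsilon\,\mathbb P[T=t\mid S_i=0,S_{<i},X_{\le i}].$$
This gives (1) for $V=T$: sum over the values of $t$ for which $E$ occurs, and average over $(S_{<i},X_{<i},S')$, which is independent of $(S_i,X_i)$. Our proof therefore yields their proposition under every reading of "$\epsilon$-DP" that justifies their inequality.

**Remark 2:** Cebere et al. (2026) train only on the displayed members $\{X_i:S_i=1\}$, besides fixed data. In that variant the two runs of Phase 1 differ by the addition of $x$, and the same proof gives the exponent $c+\epsilon$ under add/remove DP.

### 4.2 Hypothesis Tests and Confidence Bounds

Let $\mathcal H$ be the hypothesis that $\mathcal G$ is $c$-close and $M$ is $\epsilon$-DP. Let $T^a$ be the guesses of the MIA, and $T^b$ those of a baseline that sees only $X$. We first recover Proposition 1 and Corollary 1 of Kazmi et al.

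**Corollary 1.** *If $\mathcal G$ is $c$-close, then $\mathbb P[T^b\cdot S\ge v\mid T^b]\le\beta_c(v,T^b)$. Under $\mathcal H$,*
$$\mathbb P[T^a\cdot S\ge v^a,\ T^b\cdot S\ge v^b\mid T^a,T^b]\le\beta_{c+\epsilon}(v^a,T^a)+\beta_c(v^b,T^b).$$

*Proof.* The baseline ignores $f$, so for the first claim we may apply Theorem 1 with a constant $M$ and $\epsilon=0$. For the second, take $V=(T^a,T^b)$ and $T=T^a$. The first term alone is then an upper bound. ∎

PANORAMIA rejects $\mathcal H$ when either score is too large, and inverts this test to obtain its measurement (their Corollary 2). For $\alpha\in(0,1]$, let
$$L(T)=\sup\big(\{0\}\cup\{\kappa\ge0:\beta_\kappa(T\cdot S,T)\le\alpha/2\}\big).$$
Set $c_{\rm lb}=L(T^b)$ and $\{c+\epsilon\}_{\rm lb}=L(T^a)$, and let $\tilde\epsilon=\max\{0,\{c+\epsilon\}_{\rm lb}-c_{\rm lb}\}$.

**Corollary 2.** *Under $\mathcal H$, with probability at least $1-\alpha$, both $c_{\rm lb}\le c$ and $\{c+\epsilon\}_{\rm lb}\le c+\epsilon$. On this event $(c_{\rm lb},\tilde\epsilon)\le(c,\epsilon)$ in lexicographic order.*

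*Proof.* Let $(T,\kappa)$ be $(T^b,c)$ or $(T^a,c+\epsilon)$. Both sides of the tail bound are left-continuous in $v$, so for almost every $t$ it holds for all $v$ at once. Apply it at the least value $v=t\cdot s$, $s\in\{0,1\}^m$, with $\beta_\kappa(v,t)\le\alpha/2$, if there is one. This shows that $\mathbb P[\beta_\kappa(T\cdot S,T)\le\alpha/2]\le\alpha/2$.

Since $\beta_\kappa$ is non-decreasing in $\kappa$, we get $\mathbb P[L(T)>\kappa]\le\alpha/2$, and a union bound gives the first claim. On that event, either $c_{\rm lb}<c$, or $c_{\rm lb}=c$ and then $\tilde\epsilon\le\epsilon$. ∎

## 5 Comparison with Earlier Proofs

| Task | Kazmi et al. (2024) | This paper |
|---|---|---|
| Use privacy | Bayes' rule and an expansion of its denominator | Inequality (1) |
| Use closeness | A second use of Bayes' rule, then total probability over $X_{\le i}$ | Inequality (2) |
| Combine the $m$ bits | Induction with Lemma 4.9 of Steinke et al. | Sum of (3) |
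| Treat the baseline | A separate proof using conditional independence | Set $\epsilon=0$ |

The reduction of Cebere et al. (2026) is short to state, but it calls a composition theorem and the one-run bound, and the latter contains the posterior calculation and the induction. It also assumes two-sided overlap, whereas $c$-closeness is one-sided. Replacing the induction by the standard sequential coupling would still leave the posterior bounds to be proved. The proof in §4.1 needs none of these ingredients.

## 6 Impact, Limitations and Future Directions

The guarantee behind PANORAMIA can be checked from the definitions in about half a page. Its meaning is unchanged: $\tilde\epsilon$ is a difference of two lower bounds, and is not itself a lower bound on $\epsilon$.

Kazmi et al. also state two relaxations in an appendix. We recover the pure DP one with a smaller constant (Appendix B.1). The approximate DP one is false as stated, and we prove an additive bound in its place (Appendix B.2). We do not claim that this bound matches the linear-programming bound of Steinke et al. (2023) for $\delta>0$. Obtaining a bound of that strength from (3) is a natural next step.

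## References

- T. Cebere, M. Even, L. Bleistein, A. Bellet. Privacy auditing with zero (0) training run. arXiv:2605.14591, 2026.
- S. Chatterjee. A generalization of the Lindeberg principle. *Annals of Probability* 34(6):2061–2076, 2006.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- I. Kalemaj, L. Melis, M. Boucher, I. Mironov, S. Mahloujifar. Observational auditing of label privacy. arXiv:2511.14084, 2025.
- M. Kazmi, H. Lautraite, A. Akbari, Q. Tang, M. Soroco, T. Wang, S. Gambs, M. Lécuyer. PANORAMIA: Privacy auditing of machine learning models without retraining. *NeurIPS*, 2024. arXiv:2402.09477.
- J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift* 15:211–225, 1922.
- S. Mahloujifar, L. Melis, K. Chaudhuri. Auditing $f$-differential privacy in one run. arXiv:2410.22235, 2024.
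- T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. *NeurIPS*, 2023. arXiv:2305.08846.
- M. Swanberg, M. S. M. S. Annamalai, J. Hayes, B. Balle, A. Smith. A unified framework for adversary-aware differential privacy bounds. arXiv:2507.08158, 2025.
- Q. Tang, H. Lautraite, S. Gambs, M. Lécuyer. Privacy leakage or distribution shift? Post-hoc privacy auditing of foundation models. arXiv:2612.30256, 2026.

## A The Neighbouring Relation

When $S_i=0$ in Definition 2, the hidden member $x_i^{\rm in}$ stays in the training set. The game thus compares a record with a resampled one, much like the imputation-based simulator of Kalemaj et al. (2025).

**Proposition A.** *If $M$ is $\epsilon$-DP for addition or removal of a record, then Theorem 1 holds with $c+2\epsilon$ in place of $c+\epsilon$. No smaller exponent works in general, even for $m=1$.*

*Proof.* A replacement is a removal followed by an addition, which gives the first claim.

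For the second, take $\mathcal D=\mathrm{Bernoulli}(\rho)$ and $\mathcal G=\mathrm{Bernoulli}(e^{-c}\rho)$, so that $\mathcal G$ is $c$-close. On a dataset with $n_1$ ones and $n_0$ zeros, let $M$ output a bit $f$ with
$$\mathbb P[f=1]=\tfrac12\,e^{\epsilon(\operatorname{sgn}(n_1-n_0)-1)}.$$
For two add/remove neighbours, these probabilities $u'\le u\le\frac12$ satisfy $u/u'\le e^\epsilon$. Also $(1-u')/(1-u)\le u/u'$, because $u(1-u)$ increases on $[0,\frac12]$. So $M$ is add/remove $\epsilon$-DP.

With $m=1$ and $T=X_1f$,
$$\frac{\mathbb P[T=1,S_1=1]}{\mathbb P[T=1,S_1=0]}=\frac{e^c}{\rho+(1-\rho)e^{-2\epsilon}}\ \longrightarrow\ e^{c+2\epsilon}\quad\text{as }\rho\to0 .$$
A tail bound with exponent $\kappa$, taken at $v=t=1$, says that this ratio is at most $e^\kappa$. ∎

## B Relaxing Generator Closeness

Call $\mathcal G$ $(c,\gamma)$-close if $\mathcal D(A)\le e^c\mathcal G(A)+\gamma$ for all measurable $A$. Let $h_{\mathcal D}$ and $h_{\mathcal G}$ be densities with respect to $\mathcal D+\mathcal G$. Put $w=\min\{1,e^ch_{\mathcal G}/h_{\mathcal D}\}$, with $w=1$ where $h_{\mathcal D}=0$. Then
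$$w\,d\mathcal D\le e^c\,d\mathcal G,\qquad \int(1-w)\,d\mathcal D\le\gamma, \tag{4}$$
where the second inequality is closeness at $A=\{w<1\}$. We keep $\lambda$, $p$, $S'$ and $q_b$ from §4.1. As before, the baseline is the case of a constant $M$.

### B.1 Pure DP

The following is Proposition 3 of Kazmi et al., with $m\gamma/2$ in place of $2m\gamma$.

**Proposition B.** *Suppose that $\mathcal G$ is $(c,\gamma)$-close, $M$ is $\epsilon$-DP and $T\in[0,1]^m$. There are random variables $F(t)\in\{0,\dots,m\}$, independent of $S'$, with $\mathbb E[F(T)]\le m\gamma/2$, such that for every $v$ and almost every $t$,*
$$\mathbb P[T\cdot S\ge v\mid T=t]\le\mathbb P[F(t)+t\cdot S'\ge v].$$

*Proof.* Take independent uniform $U_j\in[0,1]$, and set
$$K_j=S_j\mathbf 1\{U_j>w(X_j)\},\qquad \tilde S=S-K,\qquad F=\sum_jK_j.$$
Then $T\cdot S\le F+T\cdot\tilde S$, and $\mathbb E[F]\le m\gamma/2$ by (4). Repeat Phase 2 with $V=T$ and
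$$W_i=F+\sum_{j\le i}T_j\tilde S_j+\sum_{j>i}T_jS_j',\qquad R=W_i-K_i-T_i\tilde S_i,$$
defining $E$ from $R$ as before. When $K_i=1$ we have $W_i\le W_{i-1}$. So the $i$-th difference is at most
$$\mathbb P[E,\tilde S_i=1]-p\,\mathbb P[E,K_i=0]=(1-p)\big(\mathbb P[E,\tilde S_i=1]-\lambda\,\mathbb P[E,S_i=0]\big).$$
The event $E$ is determined by $T$, $S'_{>i}$ and $(S_j,K_j)_{j\ne i}$, so the argument for (1) still applies. By (4),
$$\mathbb P[E,\tilde S_i=1]=\tfrac12\int q_1w\,d\mathcal D\le\tfrac\lambda2\int q_0\,d\mathcal G=\lambda\,\mathbb P[E,S_i=0].$$
Every difference is therefore non-positive. Sum over $i$, and let $F(t)$ have the law of $F$ given $T=t$. The claim follows because $S'$ is independent of $(T,F)$. ∎

### B.2 Approximate DP

An $(\epsilon,\delta)$-DP mechanism satisfies Definition 1 with $\delta\in[0,1]$ added to the right-hand side. Additive errors of order $m\delta$ appear in Steinke et al. (2023) and Swanberg et al. (2025). Here such a bound follows directly from (3).

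**Proposition C.** *Suppose that $\mathcal G$ is $(c,\gamma)$-close and $M$ is $(\epsilon,\delta)$-DP, and let $\eta=\gamma+\delta-\gamma\delta$. For all $v$ and all measurable $O$,*
$$\mathbb P[V\in O,\ T\cdot S\ge v]\le\mathbb P[V\in O,\ T\cdot S'\ge v]+\frac{m\eta}{2(1+\lambda)}.$$

*Proof.* Inequality (1) becomes $q_1\le e^\epsilon q_0+\delta$. Since also $q_1\le1$,
$$q_1\le w(e^\epsilon q_0+\delta)+1-w=e^\epsilon wq_0+\delta+(1-\delta)(1-w).$$
By (4), $\int q_1\,d\mathcal D\le\lambda\int q_0\,d\mathcal G+\eta$. Each of the $m$ differences in (3) is then at most $(1-p)\eta/2$. ∎

**An independent failure count is impossible in general.** Proposition 4 of Kazmi et al. asserts the conclusion of Proposition B under $(\epsilon,\delta)$-DP, with $\mathbb E[F(T)]\le2m\eta$. We give a counterexample.

Let $m$ be odd, let $\mathcal D=\mathcal G$ be uniform on $\{0,1\}$, and take $\gamma=0$ and $e^{c+\epsilon}=1.1$. Let $M(z)$ be uniform on the $2^{m-1}$ strings that agree with $z$ in a majority of positions. Changing one entry of $z$ moves this law by
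$$\binom{m-1}{(m-1)/2}2^{-(m-1)}\le m^{-1/2}$$
in total variation. So $M$ is $(\epsilon,\delta)$-DP with $\delta=m^{-1/2}$.

Put $T_i=\mathbf 1\{X_i=f_i\}$, $r=\sum_iT_i$, $W=T\cdot S$ and $k=\lfloor4\sqrt m\rfloor$. The asserted bound at $v=k+1$, together with independence, would give
$$\mathbb P[W\le k\mid T=t]\ge\mathbb P[F(t)\le k]\;\mathbb P[t\cdot S'=0]=\mathbb P[F(t)\le k]\cdot2.1^{-r}.$$
Since $\mathbb E[F(T)]\le2\sqrt m$, Markov's inequality would then yield
$$\mathbb E\big[2.1^r\,\mathbf 1\{W\le k\}\big]\ge\mathbb P[F(T)\le k]\ge\tfrac12 .$$

However, given $(x^{\rm in},f)$, the factors $2.1^{T_i}\,210^{-T_iS_i}$ are independent. Their mean is $(0.01+1.55)/2=0.78$ where $f_i=x_i^{\rm in}$, and $(1+1.55)/2=1.275$ elsewhere. More than half of the positions are of the first kind, and $0.78\cdot1.275=0.9945$. Hence
$$\mathbb E\big[2.1^r\,\mathbf 1\{W\le k\}\big]\le210^k\,\mathbb E\big[2.1^r\,210^{-W}\big]\le210^k\cdot0.9945^{m/2}\longrightarrow0,$$
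a contradiction for large $m$.

The threshold in this example lies far below the mean score. It refutes the statement for all $v$, but does not show that audits computed at large thresholds are invalid.
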